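# One scale factor suffices: a short proof of the non-stationarity relation between Euclidean and Wasserstein Squared Exponential kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Process regression over discrete probability measures can use a Squared Exponential kernel built on either the Euclidean or the Wasserstein distance. The main theorem of Candelieri, Ponti and Archetti (2022) states that an anisotropic stationary kernel of either kind equals an anisotropic non-stationary kernel of the other kind. Their proof redistributes the Euclidean exponent over the rows of an optimal transport plan. This note shows that it is enough to multiply all the length-scales by one number, the ratio of the two scaled distances. That step gives both directions at once, and a two-point example shows that non-stationarity is unavoidable. The original closed formula is also verified, including the fact that its denominators never vanish.

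## 1 Introduction

### 1.1 Motivation

A Gaussian Process (GP) model compares its inputs through a kernel. When the inputs are probability measures on a common finite support, there are two natural candidates. The Squared Exponential (SE) kernel compares the weight vectors, while the Wasserstein Squared Exponential (WSE) kernel uses the cost of transporting one measure to the other.

Candelieri, Ponti and Archetti (2022), hereafter CPA, relate the two. Their Theorem 4 makes three assertions:

- **(A)** every anisotropic stationary SE kernel equals an anisotropic non-stationary WSE kernel;
- **(B)** the same holds with SE and WSE exchanged;
- **(C)** length-scales realizing (A) are given by a closed formula, reproduced as (4) below.

They use this theorem to fit a GP in Euclidean coordinates and then read it as a Wasserstein model. The aim of this note is to show that the equivalence follows from homogeneity in the length-scales.

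### 1.2 Related works

Bachoc et al. (2018) prove that the isotropic WSE kernel is a covariance function for measures on the real line with its usual metric. Luo et al. (2026) treat multivariate measures through products of univariate Wasserstein kernels, with one parameter per coordinate. Pavesi et al. (2026) build kernels on the simplex from information geometry instead. Input-dependent length-scales are a classical source of non-stationarity (Gibbs, 1997; Paciorek and Schervish, 2004).

The closest work is CPA itself, which contains the only earlier proof that I know. All numbering and comparisons refer to its arXiv version. That proof separates the rows of the optimal plan that have positive cost from the others. It collects the Euclidean terms of the latter into a remainder, shares the remainder among the former, and sets one length-scale per row. The calculation gives (A) and (C), provided no denominator vanishes.

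The opposite direction is proved in CPA by a second construction, their Theorem 2, for isotropic WSE kernels. It uses the coordinatewise ratios $(a_i-a_i')^2/\mathcal W_2^2$, which are the nearest precursor of the single ratio used here.

### 1.3 Contributions

- A **single scaling step** proves (A) and (B) together. It needs no index set, no remainder and no row-by-row construction, and it covers anisotropic WSE kernels in (B).
- **Non-stationarity is shown to be necessary**: no constant length-scales can make the two kernels equal.
- Formula (C) is checked and shown to be **always well defined**. The summation in this check is that of CPA, and the proof of the equivalence does not use it.

No external result is needed in the proofs of Theorems 1 and 2.

### 1.4 Organization of the paper

Sec. 2 fixes the notation, and Sec. 3 contains the theorems and their proofs. Sec. 4 draws the consequence for regression. Sec. 5 compares the two constructions on an example, and Sec. 6 concludes.

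## 2 Background

### 2.1 Gaussian Process regression

Consider a centred GP with kernel $k$, observed at $x_1,\dots,x_N$ with targets $\mathbf y$ and noise variance $\lambda^2$. Put $\mathbf K=(k(x_r,x_s))_{r,s}$ and $\mathbf k_x=(k(x,x_r))_r$. The predictive mean and variance are

$$
\mu(x)=\mathbf k_x^\top(\mathbf K+\lambda^2\mathbf I)^{-1}\mathbf y,\qquad
\sigma^2(x)=k(x,x)-\mathbf k_x^\top(\mathbf K+\lambda^2\mathbf I)^{-1}\mathbf k_x
$$

(Rasmussen and Williams, 2006). They depend on the values of $k$, and not on how $k$ is parametrized.

### 2.2 Wasserstein distance and Optimal Transport

Fix distinct points $z_1,\dots,z_m\in\mathbb R$, with $m\ge2$, and any ground metric $d$ on them, for example the binary or the Euclidean one. The costs $C_{ij}=d(z_i,z_j)^2$ are zero for $i=j$ and positive for $i\ne j$. A probability measure $\boldsymbol\alpha=\sum_i a_i\delta_{z_i}$ is identified with its weight vector $\mathbf a$, where $a_i\ge0$ and $\sum_i a_i=1$.

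A transport plan from $\mathbf a$ to $\mathbf a'$ is a non-negative matrix $\mathbf T$ with row sums $a_i$ and column sums $a_j'$. The squared Wasserstein distance is the least cost of a plan:

$$
\mathcal W_2^2(\mathbf a,\mathbf a')=\min_{\mathbf T}\sum_{i,j}C_{ij}T_{ij}.
$$

A plan costs nothing exactly when it is diagonal, and a diagonal plan exists exactly when $\mathbf a=\mathbf a'$. Thus $\mathcal W_2(\mathbf a,\mathbf a')=0$ if and only if $\mathbf a=\mathbf a'$.

For each ordered pair $(\mathbf a,\mathbf a')$, fix an optimal plan $\mathbf T^*$. The results below hold for every such choice. The row costs

$$
c_i=\sum_j C_{ij}T^*_{ij}
$$

are non-negative and add up to $\mathcal W_2^2(\mathbf a,\mathbf a')$.

## 3 On the equivalence between the two kernels

### 3.1 Kernels definition

For length-scales $\boldsymbol\ell,\boldsymbol\rho\in(0,\infty)^m$ and a pair $(\mathbf a,\mathbf a')$, put

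$$
E(\boldsymbol\ell)=\sum_i\frac{(a_i-a_i')^2}{\ell_i^2},\qquad
W(\boldsymbol\rho)=\sum_i\frac{c_i}{\rho_i^2}. \tag{1}
$$

Both quantities are zero when $\mathbf a=\mathbf a'$, and both are positive otherwise. The anisotropic kernels of CPA are

$$
k_{SE}^{\boldsymbol\ell}=e^{-E(\boldsymbol\ell)/2},\qquad
k_{WSE}^{\boldsymbol\rho}=e^{-W(\boldsymbol\rho)/2}.
$$

The isotropic kernels are those whose length-scales are all equal.

As in Remark 2 and Theorem 4 of CPA, a kernel is called *stationary* if its length-scales are constant, and *non-stationary* if they vary with the pair $(\mathbf a,\mathbf a')$. The terms have to refer to the length-scales, because any kernel equal to a stationary SE kernel is itself a function of $\mathbf a-\mathbf a'$.

### 3.2 Equivalence via a common scale factor

**Theorem 1.** *For any $\boldsymbol\ell,\boldsymbol\rho\in(0,\infty)^m$ there is a positive, non-constant scalar function $t=t(\mathbf a,\mathbf a')$ such that, on all pairs,*

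$$
k_{SE}^{\boldsymbol\ell}=k_{WSE}^{\,t\boldsymbol\rho}
\qquad\text{and}\qquad
k_{WSE}^{\boldsymbol\rho}=k_{SE}^{\,\boldsymbol\ell/t}. \tag{2}
$$

*Moreover, no stationary SE kernel equals a stationary WSE kernel.*

**Proof.** If $\mathbf a=\mathbf a'$, all four kernels equal $1$, and we take $t=1$. Otherwise take $t=\sqrt{W(\boldsymbol\rho)/E(\boldsymbol\ell)}$. By (1),

$$
W(t\boldsymbol\rho)=\frac{W(\boldsymbol\rho)}{t^2}=E(\boldsymbol\ell),\qquad
E(\boldsymbol\ell/t)=t^2E(\boldsymbol\ell)=W(\boldsymbol\rho), \tag{3}
$$

which is (2).

For non-stationarity, let $\mathbf a=(1-s,s,0,\dots,0)$ and $\mathbf a'=(1,0,\dots,0)$, with $0<s\le1$. The only plan sends all the mass to $z_1$, so

$$
W(\boldsymbol\rho)=s\,C_{21}\rho_2^{-2},\qquad
E(\boldsymbol\ell)=s^2(\ell_1^{-2}+\ell_2^{-2}).
$$

Their ratio $t^2$ is a positive multiple of $1/s$. Hence $t$ is not constant, and $k_{SE}^{\boldsymbol\ell}\ne k_{WSE}^{\boldsymbol\rho}$. QED.

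**Corollary 1.1.** *Assertions (A) and (B) hold.*

**Proof.** Given one of $\boldsymbol\ell,\boldsymbol\rho$, let the other be any positive vector with unequal entries, and apply (2). A scalar factor preserves the ratios between entries, so the new kernel is anisotropic at every pair. It is non-stationary because $t$ is not constant. QED.

**Remark 1.** The proof never uses that the $z_i$ are real numbers, nor that the cost is a square. It therefore applies to multivariate supports and to costs $d^p$ with $p>0$. Since (3) equates the exponents themselves, $e^{-x/2}$ can also be replaced by any other profile, such as a Matérn one.

### 3.3 Equivalence via the closed formula

The equivalence is now proved. It remains to check (C), which says that the particular length-scales chosen by CPA also realize it. Put

$$
\mathcal I=\{i:c_i>0\},\qquad
e_i=\frac{(a_i-a_i')^2}{\ell_i^2},\qquad
Q=\sum_{i\notin\mathcal I}e_i.
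$$

This is the set $\mathcal I$ used in the proof of Theorem 4 of CPA. Their statement refers by a slip to the complementary set, on which the numerator below would be zero.

**Theorem 2 (the formula of CPA).** *Given $\boldsymbol\ell\in(0,\infty)^m$, set*

$$
\rho_i^2=\frac{c_i}{e_i+Q/|\mathcal I|}\quad\text{for } i\in\mathcal I, \tag{4}
$$

*and choose $\rho_i>0$ arbitrarily for $i\notin\mathcal I$. Then the denominators in (4) are positive, and $k_{WSE}^{\boldsymbol\rho}=k_{SE}^{\boldsymbol\ell}$.*

**Proof.** If $\mathbf a=\mathbf a'$, then $\mathcal I$ is empty and both kernels equal $1$. Otherwise $\mathcal I$ is non-empty and, as computed by CPA,

$$
W(\boldsymbol\rho)=\sum_{i\in\mathcal I}\Big(e_i+\frac{Q}{|\mathcal I|}\Big)=E(\boldsymbol\ell),
$$

provided the denominators are positive.

CPA leave this last condition unchecked. To verify it, we show that $Q>0$ by the standard cycle-cancelling argument behind cyclical monotonicity (Villani, 2009, Ch. 5). Draw an arrow $i\to j$ whenever $i\ne j$ and $T^*_{ij}>0$. There is at least one arrow, since $\mathbf a\ne\mathbf a'$. There is no directed cycle: moving a small amount $\varepsilon$ from $T^*_{ij}$ to $T^*_{ii}$, for each arrow of the cycle, would preserve all row and column sums and lower the cost. Following arrows therefore leads to an index $j$ with an incoming arrow and no outgoing one. Then $c_j=0$ and $a_j'>T^*_{jj}=a_j$, so $Q\ge e_j>0$. QED.

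By the last assertion of Theorem 1, these length-scales are also non-stationary. This completes the proof of (A), (B) and (C).

## 4 Gaussian Process regression over discrete probability measures

Suppose that $\boldsymbol\ell$ has been learned by fitting an SE model to the weight vectors. By (2), the WSE kernel with length-scales $t\boldsymbol\rho$ is the same function. It is therefore a valid covariance and gives the same $\mu$ and $\sigma^2$.

If anisotropy is not required, the choice $\boldsymbol\rho=(1,\dots,1)$ gives a single length-scale,

$$
t=\frac{\mathcal W_2(\mathbf a,\mathbf a')}{\sqrt{\sum_i(a_i-a_i')^2/\ell_i^2}}\qquad(\mathbf a\ne\mathbf a').
$$

Unlike (4), it needs only the value of the Wasserstein distance, and not the optimal plan.

**Remark 2.** Assertion (B) is an identity between functions of ordered pairs, which need not be covariances. For constant $\boldsymbol\rho$,

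$$
k_{WSE}^{\boldsymbol\rho}(\delta_{z_i},\delta_{z_j})=e^{-C_{ij}/(2\rho_i^2)}.
$$

So the stationary WSE kernel, as defined by CPA, is not symmetric when two of its length-scales differ.

## 5 A worked example

Take the support $(0,1,2,3)$ with the Euclidean ground metric, and let

$$
\mathbf a=\tfrac13(1,1,1,0),\qquad \mathbf a'=\tfrac13(0,1,1,1).
$$

Every plan has mean displacement $1$. Its cost is therefore at least $1$, with equality only when all the mass moves one step to the right. Thus $(c_1,\dots,c_4)=\tfrac13(1,1,1,0)$.

For $\boldsymbol\ell=(1,1,1,1)$ and $\boldsymbol\rho=(1,1,2,1)$ we have $E(\boldsymbol\ell)=2/9$ and $W(\boldsymbol\rho)=3/4$. At this pair, the single number $t^2=27/8$ converts each kernel into the other.

Formula (4) gives instead $\mathcal I=\{1,2,3\}$, $Q=1/9$ and $(\rho_1^2,\rho_2^2,\rho_3^2)=(9/4,\,9,\,9)$. Here $e_2=e_3=0$, so the formula does depend on the fact that $Q>0$. It also forces $\rho_2=\rho_3$ whatever $\boldsymbol\ell$ is. Hence (4) cannot be solved for $\boldsymbol\ell$ when $\boldsymbol\rho=(1,1,2,1)$, and (B) cannot be obtained by inverting it.

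## 6 Conclusions

The SE and WSE exponents vanish on the same pairs and scale in the same way with their length-scales. These two facts give the equivalence in both directions. The conversion is non-stationary because moving a mass $s$ between two points contributes linearly in $s$ to one exponent and quadratically to the other.

The main limitation lies in the equivalence itself: it reparametrizes a kernel without changing its values. The converted GP thus makes the same predictions as the Euclidean one, whatever the ground metric. A model whose predictions respond to the ground metric needs a different covariance, such as those of Bachoc et al. (2018).
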